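# A compact approximation of the forest and planar closures of the maximum edge subgraph polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohesive groups in a network can be found by solving the *maximum edge subgraph problem*, which asks for $k$ vertices inducing as many edges as possible. Bonomo, Marenco, Saban and Stier-Moses proposed five families of cuts for it, and in each of these cuts the edges form a forest. We ask whether the strength of all such cuts, known or not, is available in polynomial time. Fix $\varepsilon>0$ and a proper minor-closed class, such as the forests or the planar graphs. For arbitrary input graphs on $n$ vertices, we construct a linear relaxation of polynomial size whose points satisfy every valid inequality supported on a member of the class, once the edge variables are multiplied by $1-\varepsilon$. The vertex variables are left unchanged. Already for forests, no linear relaxation of size polynomial in $n$ and $1/\varepsilon$ has this property, and sum-of-squares certificates over the original formulation need degree $\Omega(\sqrt n)$ to achieve it with any constant factor.

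*Keywords:* Polyhedral combinatorics, extended formulations, maximum edge subgraph problem

## 1. Introduction

A group of actors in a social network may be tightly knit even though some ties among them are missing. A standard way to detect such groups is to fix their size and maximize the number of internal ties. Given a graph $G=(V,E)$ on $n$ vertices and an integer $1\le k<n$, the *maximum edge subgraph problem* (MESP) asks for a $k$-vertex subset inducing the largest number of edges. It contains the clique problem and is therefore NP-hard.

Bonomo et al. [7] studied the polytope of a formulation due to Billionnet [6]. They obtained five families of facets, extending inequalities from [17, 21], and reported that separation is NP-complete for three of them. They also conjectured that further generalizations exist. In all five families, the edges occurring in an inequality form a forest. It is thus natural to consider the *forest closure*, defined by all valid inequalities with this property. This closure can lower the bound given by the five families by a factor approaching two (Theorem 1). Can its strength be obtained without solving any hard separation problem?

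In this work we show that it can, up to an arbitrarily small loss on the edge variables. More generally, for each fixed proper minor-closed class and each fixed $\varepsilon>0$, a single linear program of polynomial size enforces every valid inequality supported on the class, with its edge coefficients multiplied by $1-\varepsilon$ (Theorem 3). Neither $G$ nor the coefficients are restricted. Since the vertex variables are unchanged, the guarantee persists at every node of a search that branches on them.

The closest earlier result that we know is due to Bienstock and Ozbay [4]. They proved that a constant level of the Sherali–Adams hierarchy [26] enforces all stable set inequalities of bounded treewidth. See [20] for approximations on minor-free graphs. The cardinality equation of the MESP links all the vertices, and Theorem 5 shows that this defeats the hierarchy. For one fixed subgraph, a formulation can be derived from dynamic programming [18] and layering [2], but $G$ may have exponentially many subgraphs in the class. Monotone circuits have been used to enforce weakened knapsack cover inequalities [3] and inequalities of bounded pitch [14], following [5, 16]. Those results restrict the form or the pitch of the inequalities.

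Our construction borrows several ideas. Sorting networks were used for extended formulations by Goemans [15], and the paths that we trace in them are related to the flip paths of [10]. The rounding uses conditioning in the spirit of [23] and a simple form of contention resolution [9].

Section 2 recalls the formulation and defines its closures. Section 3 presents the relaxation and proves its guarantee. Section 4 gives two lower bounds, and Section 5 closes with open questions.

## 2. Integer Programming Formulation

The formulation has a binary variable $x_i$ for each vertex and a binary variable $z_{ij}$ for each edge. We write $x(A)$ and $z(B)$ for sums over sets, and $E(A)$ for the edges inside $A$. The MESP is

$$
\max\{z(E)\;:\;x(V)=k,\ \ z_{ij}\le x_i,\ z_{ij}\le x_j\ \ \forall ij\in E,\ \ x,z\text{ binary}\}. \tag{1}
$$

Let $P(G,k)$ be the convex hull of the feasible points, and let $P_{LP}(G,k)$ be the linear relaxation. The *generalized neighborhood, matching, forest, tree* and *disjoint matching* inequalities of [7] are, respectively,

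$$
\begin{aligned}
x(A)+\textstyle\sum_{j\in N(i)\setminus A}z_{ij}&\le |A|+(k-|A|-1)x_i, &&\text{(2a)}\\
x(A)+z(B)&\le (|A|+k-1)/2, &&\text{(2b)}\\
1+z(T)&\le x(A), &&\text{(2c)}\\
x(A)+z(T)&\le |A|+\textstyle\sum_{i\in V(T)}(d_T(i)-1)x_i, &&\text{(2d)}\\
z(B)+z(T)&\le |B|+\textstyle\sum_{i\in V(T)}(d_T(i)-1)x_i. &&\text{(2e)}
\end{aligned}
$$

In (2a), $i\notin A$ and $|A|\le k-2$. In (2b), $|A|+k$ is odd and $B$ is a maximal matching of $G-A$. In (2c), $|A|=n-k+1$ and $T\subseteq E(A)$ is acyclic. In (2d), $T$ is a tree of $G-A$ with $k-|A|\ge1$ edges. In (2e), $B$ is a nonempty matching and $T$ is a tree vertex-disjoint from it with $k-2|B|\ge2$ edges.

**Definition 1.** *The* support *of an inequality $a^Tx+w^Tz\le\beta$ is the graph formed by the edges with $w_{ij}\neq0$. For a class of graphs $\mathcal C$, the* closure *$P_{\mathcal C}(G,k)$ consists of the points of $P_{LP}(G,k)$ that satisfy every inequality valid for $P(G,k)$ whose support belongs to $\mathcal C$.*

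The forest closure satisfies (2a)–(2e), and it can be considerably stronger. The proof of the next result is in the appendix.

**Theorem 1.** *Let $k\ge4$, and let $G$ be $(k-1)$-regular with girth at least five. Some point of $P_{LP}(G,k)$ satisfying (2a)–(2e) has $z(E)=(k-1)(k-2)/2$, whereas $z(E)\le k^2(k-1)/(4k-6)$ on the forest closure.*

Such graphs exist for every $k$ [13], and the ratio of the two values tends to two.

## 3. An Extended Formulation

We first define the relaxation. We then show how it pairs the vertices of a solution with those of any reference set, and use this pairing to round fractional points.

### 3.1. Sorting Networks

A *comparator* receives two bits on two wires and sends their minimum and maximum along two further wires. Fix a sorting network whose $n$ input wires are identified with $V$ and whose directed paths meet at most $D=O(\log n)$ comparators. Such a network can be built in polynomial time [1]. All inputs with exactly $k$ ones produce the same output, which we call the *target*. We denote the bit on wire $e$ by $\xi_e$.

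A *corridor* consists of all wires of the comparators along one directed path from an input to an output. Let $\mathcal U_r$ be the family of wire sets that can be covered by $r$ corridors. A binary assignment to a wire set $U$ is *consistent* if it respects every comparator whose four wires lie in $U$ and agrees with the target on the output wires in $U$.

**Definition 2.** *For $r\ge2$, a point $(x,z)$ belongs to $R_r(G,k)$ if there are probability distributions $\mu_U$ on the consistent assignments to $U$, for $U\in\mathcal U_r$, such that $\mu_{U'}$ is the marginal of $\mu_U$ whenever $U'\subseteq U$, and*

$$
x_i=\mu[\xi_i=1]\quad\forall i\in V,\qquad 0\le z_{ij}\le\mu[\xi_i=\xi_j=1]\quad\forall ij\in E .
$$

**Theorem 2.** *We have $P(G,k)\subseteq R_r(G,k)\subseteq P_{LP}(G,k)$, and the linear system in Definition 2 can be written down in time $n^{O(r)}$.*

*Proof.* Running the network on a feasible vector $x$ gives point masses that satisfy the system. This proves the first inclusion. Each comparator preserves the expected sum of its bits, so $x(V)=k$, and the remaining constraints of $P_{LP}(G,k)$ are immediate. There are at most $n2^D$ corridors, each with at most $3D+1$ wires. Hence the system has at most $(n2^D3^{3D+1})^r=n^{O(r)}$ probability variables, and polynomially many constraints in that number. $\square$

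Our main result follows. Its proof occupies the rest of this section.

**Theorem 3.** *For every proper minor-closed class $\mathcal C$ and every $\varepsilon\in(0,1)$ there is an integer $r$ such that, for all $G$ and $k$,*

$$
(x,z)\in R_r(G,k)\quad\Longrightarrow\quad (x,(1-\varepsilon)z)\in P_{\mathcal C}(G,k).
$$

### 3.2. Local Placements

Fix a set $A\subseteq V$ with $|A|=k$, and call its elements *slots*. A solution can be obtained from $A$ by letting each new vertex take the slot of a vertex that leaves.

**Definition 3.** *A* placement *is a map $\sigma:V\to A\cup\{\bot\}$ that uses each slot at most once and has $\sigma(u)\in\{u,\bot\}$ for $u\in A$. A vertex $v$ is* placed *if $\sigma(v)\ne\bot$.*

*Consider variables $\rho(v)\in A\cup\{\bot\}$ for $v\in V$, and $\pi(u)\in V$ for $u\in A$. A* local placement of order $m\ge2$ *gives a joint distribution for every set of at most $m$ of these variables. These distributions have consistent marginals and, with probability one,*

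$$
\rho(u)\in\{u,\bot\}\ \text{ for }u\in A,\qquad \rho(v)=u\iff\pi(u)=v .
$$

We call $\rho(v)$ the *label* of $v$ and $\pi(u)$ the *occupant* of $u$. Probabilities and expectations under a local placement are written $\widetilde{\Pr}$ and $\widetilde{\mathbb E}$, and expectations of sums are taken term by term. Conditioning on the values of $\ell$ variables leaves a local placement of order $m-\ell$. Variables may therefore be queried adaptively, and averaging over the answers restores the original probabilities.

**Lemma 1.** *Let $m\ge2$ and $(x,z)\in R_{2m}(G,k)$. For every $k$-set $A$ there is a local placement of order $m$ with $\widetilde{\Pr}[v\text{ is placed}]=x_v$ for $v\in V$, and $\widetilde{\Pr}[i,j\text{ are placed}]\ge z_{ij}$ for $ij\in E$.*

*Proof.* Compare $\xi$ with the wire values produced by the input $A$. Call a wire *positive* if it carries $1$ under $\xi$ and $0$ under $A$, *negative* in the opposite case, and *neutral* otherwise. Consider a comparator on which $\xi$ is consistent.

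- If one input is positive and the other is negative, both outputs are neutral. We join the two inputs.
- Otherwise, all non-neutral inputs have the same sign. By monotonicity and conservation of the sum, there are equally many non-neutral outputs, also of this sign. We join these inputs to these outputs by a fixed rule.

Start at a non-neutral input of the network and follow the joins. The outputs of the network are neutral, so this walk must turn at some comparator. It then runs backwards along wires of the opposite sign until it reaches an input. We call this walk a *trace*. It lies in two corridors, and starting at its other end gives the same walk reversed.

For $v\notin A$, let $\rho(v)=\bot$ if $\xi_v=0$, and otherwise let $\rho(v)$ be the other end of its trace. For $u\in A$, let $\rho(u)=\pi(u)=u$ if $\xi_u=1$. If $\xi_u=0$, let $\rho(u)=\bot$ and let $\pi(u)$ be the other end of its trace.

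Each variable is computed by a decision tree that reads an input wire and then the successive comparators of a trace. Branches that exhibit an inconsistency have probability zero. We can run any $m$ of these trees one after another, drawing each wire from $\mu$ conditioned on the wires already read, because all wires read lie in $2m$ corridors. The probability of a tuple of leaves is the $\mu$-probability of the values read. It does not depend on the order of the trees, so the marginals are consistent.

Reversibility of traces gives $\rho(v)=u\iff\pi(u)=v$. Finally, $v$ is placed exactly when $\xi_v=1$. $\square$

### 3.3. Rounding on Shallow Forests

In a rooted forest $F$, the *root path* of $v$ consists of $v$ and its ancestors, and $F_v$ consists of $v$ and its descendants. The *depth* of $v$ is the number of vertices on its root path, and the *height* of $F$ is the largest depth. A *term* is either a single vertex or a pair formed by a vertex and one of its ancestors.

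**Lemma 2.** *For all $h\ge0$ and $\varepsilon\in(0,1)$ there is an integer $m(h,\varepsilon)$ with the following property. Given a local placement of order at least $m(h,\varepsilon)$ and a rooted forest $F$ of height at most $h$ on a set $W\subseteq V$, there is a random placement, placing only vertices of $W$, such that*

*(i) $\Pr[v\text{ is placed}]\le\widetilde{\Pr}[v\text{ is placed}]$ for every $v\in W$;*

*(ii) $\Pr[u\text{ is used by a vertex of }W\setminus A]\le\widetilde{\Pr}[\pi(u)\in W\setminus A]$ for every $u\in A$;*

*(iii) $\Pr[\text{all of }Z\text{ is placed}]\ge(1-\varepsilon)\widetilde{\Pr}[\text{all of }Z\text{ is placed}]$ for every term $Z$.*

Sampling labels down the forest reproduces all these probabilities, but it may overfill the slots. We show that a few preliminary queries make the excess small enough to repair, and that the remaining bad outcomes carry little value.

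*Proof.* We use induction on $h$. The case $h=0$ is trivial, with $m(0,\varepsilon)=2$. For $h\ge1$, put

$$
\begin{gathered}
q=\lceil 6/\varepsilon\rceil,\quad \eta=1/q,\quad \theta_0=2q^2,\quad \theta_d=2q(2q+1)^{d-1}\ \ (1\le d\le h),\quad \theta=\textstyle\sum_{d=0}^h\theta_d,\\
\Lambda=4(q\theta)^3,\quad \kappa=2q^2\Lambda,\quad N=32h\kappa^3(q\theta)^2,\quad m(h,\varepsilon)=m(h-1,\eta)+N(h+2)+h .
\end{gathered}
$$

Take nonnegative multipliers $b_v,c_u,w_Z$ for (i), (ii), (iii), and let $c_\bot=0$. For any labeling $\sigma$ of $W$, injective or not, define its *profit* and *cost* by

$$
f(\sigma)=\sum_{Z\text{ placed}}w_Z,\qquad g(\sigma)=\sum_{v\text{ placed}}b_v+\sum_{v\in W\setminus A}c_{\sigma(v)} .
$$

By linear programming duality, it suffices to show that $\widetilde{\mathbb E}[(1-\varepsilon)f-g]$ is at most the maximum of $f-g$ over placements of $W$. This maximum is nonnegative. By scaling, and by a limit if it is zero, it is enough to assume

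$$
f(\sigma)-g(\sigma)\le1\quad\text{for every placement }\sigma\text{ of }W \tag{3}
$$

and to prove $\widetilde{\mathbb E}[(1-\varepsilon)f-g]\le1$.

Let $f_v$ be the profit of the terms whose lowest vertex is $v$, and let $g_v$ be the cost incurred by $v$. Both depend only on the labels along the root path of $v$, which we call the *state* of $v$. Write $f^t=\sum_{v\in F_t}f_v$ and $g^t=\sum_{v\in F_t}g_v$.

Number the slots so that $c_1\le\dots\le c_k$. Let $J$ be the least index with $Jc_J\ge\Lambda$, or $J=k$ if there is none. Draw $N$ independent uniform slots from $\{1,\dots,J\}$ and query their occupants. For each occupant that lies in $W$, query its state as well. Let $\omega$ be the record of these slots and answers, which involves at most $N(h+1)$ queries. A vertex $t$ is *discovered* if $F_t$ contains one of the occupants. The state of a discovered vertex is determined by $\omega$.

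Throughout, we condition only on events of positive probability. After conditioning on $\omega$ and on one further state, the order is still at least $m(h-1,\eta)+N$.

**Claim 1: For every $\omega$, every $t\in W$ and every state $s$ of $t$,**

$$
\widetilde{\mathbb E}[(1-\eta)f^t-g^t\mid\omega,s]\le1+\sum_{v\text{ proper ancestor of }t}g_v(s).
$$

Condition on $\omega$ and $s$, and apply the induction hypothesis, with $\eta$, to the proper descendants of $t$. Extend the resulting random placement by $s$ on the root path of $t$. The extension is a placement. Indeed, a slot used by $s$ has its occupant on that path with probability one. Thus $s$ uses it only once, and by (i) and (ii) no descendant uses it.

By (iii), the expectation of $f^t$ is at least $(1-\eta)\widetilde{\mathbb E}[f^t\mid\omega,s]$. For a term joining a proper descendant $v$ to the path, we use (iii) with $Z=\{v\}$. By (i) and (ii), the expectation of $g^t$ is at most $\widetilde{\mathbb E}[g^t\mid\omega,s]$. The claim follows from (3).

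**Claim 2: $\widetilde{\mathbb E}[(1-3\eta)f-g\mid\omega]\le q$ for every $\omega$.** Independently for each root $t$, draw its label given $\omega$, and then draw a placement $\sigma_t$ of $F_t$ as in Claim 1. By (i) and (ii), $\sigma_t$ uses slot $u$ with probability at most $\widetilde{\Pr}[\pi(u)\in F_t\mid\omega]$. These bounds sum to at most one over the roots.

Keep each $\sigma_t$ independently with probability $\eta$. Then unplace every vertex whose slot is also used by another kept placement. Given $\sigma_t$ and given that it is kept, each of its placed terms survives with probability at least $1-2\eta$. By (3),

$$
\eta\,\widetilde{\mathbb E}[(1-2\eta)(1-\eta)f-g\mid\omega]\le1,
$$

which proves the claim.

We now sample a labeling $\tau$ from the roots downwards. Given $\omega$ and the labels already drawn, draw $\tau(v)$ from the distribution of $\rho(v)$ conditioned on $\omega$ and on the labels of the ancestors of $v$. Let $s_v$ be the resulting state of $v$. Given $\omega$, it has the same distribution as under the local placement.

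Next we prune $\tau$. If $\widetilde{\mathbb E}[f+g\mid\omega]>\theta_0$, erase all vertices. Otherwise, erase $F_t$ for every topmost vertex $t$ with

$$
\widetilde{\mathbb E}[f^t+g^t\mid\omega,s_t]>\theta_{\operatorname{depth}(t)} .
$$

Erased vertices receive the label $\bot$. Call the result $\tau'$, and put $\nu=(1-4\eta)f-g$ and $Y=f(\tau')+g(\tau')$.

**Claim 3: $\mathbb E\,\nu(\tau')\ge\widetilde{\mathbb E}\,\nu$, $\ \mathbb EY\le\theta$ and $\mathbb EY^2\le\theta^2$.** For nonnegative numbers $\phi,\psi,\beta$,

$$
(1-3\eta)\phi-\psi\le\beta\ \text{ and }\ \phi+\psi>2q\beta\quad\Longrightarrow\quad(1-4\eta)\phi-\psi\le0. \tag{4}
$$

Indeed, either $\eta\phi\ge\beta$, or $\psi>q\beta>\phi$.

When everything is erased, Claim 2 and (4) give $\widetilde{\mathbb E}[\nu\mid\omega]\le0$. Now let $t$ be a topmost erased vertex of depth $d$. Its proper ancestors were not erased, so the bound in Claim 1 is at most

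$$
1+\theta_1+\dots+\theta_{d-1}=\theta_d/(2q).
$$

By (4), the conditional expectation of $(1-4\eta)f^t-g^t$ is nonpositive. Whether $t$ is a topmost erased vertex depends only on $(\omega,s_t)$. Hence $\mathbb E\nu(\tau')\ge\mathbb E\nu(\tau)=\widetilde{\mathbb E}\nu$.

The first pruning rule gives $\mathbb EY\le\theta_0\le\theta$. For the second moment, condition on $\omega$ and on a state $s_v$ in which $v$ is not erased. The vertices in other trees contribute at most $\theta_0$ to the conditional expectation of $Y$. Consider the vertices whose root path last meets that of $v$ at a given vertex $t$. Their states depend on $s_v$ only through $s_t$, so they contribute at most $\theta_{\operatorname{depth}(t)}$. Thus $\mathbb E[Y\mid\omega,s_v]\le\theta$, and

$$
\mathbb EY^2=\sum_v\mathbb E\big[(f_v(\tau')+g_v(\tau'))\,Y\big]\le\theta\,\mathbb EY\le\theta^2 .
$$

For $j\le J$, let $L_j$ count the vertices of $W$ with $\tau(v)\in\{1,\dots,j\}$. Call an outcome *good* if $g(\tau')\le\Lambda/(2q)$ and $L_j\le j+J/\kappa$ for all $j\le J$, and *bad* otherwise.

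**Claim 4: An outcome is bad with probability at most $(q\theta)^{-2}$.** Every slot has one occupant, so $\mathbb E[L_j\mid\omega]\le j$. Define

$$
p_t=\frac1J\sum_{u=1}^J\widetilde{\Pr}[\pi(u)\in F_t\mid\omega,s_t].
$$

Let $\ell_t$ be the expected contribution of $F_t$ to $L_j$ given $(\omega,s_t)$, so that $0\le\ell_t\le Jp_t$. Let $\Delta_t$ be $\ell_t$ minus its expectation given $\omega$ and the labels of the proper ancestors of $t$. The $\Delta_t$ are martingale differences in any top-down order. They sum to $L_j-\mathbb E[L_j\mid\omega]$, and they vanish at discovered vertices. Therefore

$$
\mathbb E\big(L_j-\mathbb E[L_j\mid\omega]\big)^2\le J^2\sum_t\mathbb E\big[\mathbf 1\{t\text{ undiscovered}\}\,p_t^2\big]. \tag{5}
$$

Given $(\omega,s_t)$, query $N$ further independent uniform slots from $\{1,\dots,J\}$. Let $X$ count the queries whose occupant lies in $F_t$, and let $p'_t$ be the probability that the first two both do. The inequality $(\mathbb EX)^2\le\mathbb EX^2$ gives

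$$
p_t^2\le p_t/N+p'_t .
$$

We have $\sum_t\mathbb Ep_t\le h$, because an occupant lies in at most $h$ sets $F_t$. Moreover, $\mathbb E[\mathbf 1\{t\text{ undiscovered}\}p'_t]$ is the probability that, among $N+2$ independent uniform slots, precisely the last two have their occupants in $F_t$. By symmetry, this is $\binom{N+2}{2}^{-1}$ times the probability that exactly two do. In any outcome of these queries, at most $h(N+2)/2$ vertices $t$ have the latter property. The right side of (5) is consequently at most

$$
J^2\Big(\frac hN+\frac h{N+1}\Big)\le\frac{2hJ^2}{N}.
$$

Apply Chebyshev's inequality at the $2\kappa$ indices $j'=\lfloor iJ/(2\kappa)\rfloor$, for $1\le i\le2\kappa$. All of them satisfy $L_{j'}\le j'+J/(2\kappa)$, except with probability at most $16h\kappa^3/N=\frac12(q\theta)^{-2}$. Each $j\le J$ has such an index in $[j,\,j+J/(2\kappa)]$, which yields the required bounds on $L_j$.

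Finally, Markov's inequality shows that $g(\tau')>\Lambda/(2q)$ has probability at most $2q\theta/\Lambda=\frac12(q\theta)^{-2}$.

**Claim 5: $\nu(\tau')\le1+\eta$ in every good outcome.** We repair $\tau'$ into a placement. Vertices outside $A$ with a label above $J$ exist only if $J<k$, and then each of them costs at least $c_J\ge\Lambda/J$. Hence there are at most $J/(2q)$ of them. Change their labels to $J$, which does not increase the cost.

Put $e=\lfloor J/\kappa\rfloor$. For $j<J$, at most $j+e$ vertices now have a label at most $j$. Since $\kappa\ge2q$, at most $J+\lfloor J/q\rfloor$ vertices have a label at most $J$.

Sort the vertices with label at most $J$ by label. Discard every $q$th one, starting at a uniformly random position in $\{1,\dots,q\}$. Each is discarded with probability $\eta$, and at most $\ell-\lfloor\ell/q\rfloor$ of the first $\ell$ remain. Let $j_0=qe$, and note that $j_0\le J/2$. It follows that

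$$
\text{at most }j\text{ remaining vertices have a label at most }j,\qquad\text{for }j_0\le j\le J. \tag{6}
$$

Put each remaining placed vertex of $A$ in its own slot. Then process the other remaining placed vertices in order of label, giving each the first free slot. By (6), a vertex with label $\ell$ receives a slot numbered at most $\max\{\ell,j_0\}$.

The cost can therefore rise only at slots $1,\dots,j_0$, and it does not rise if $j_0=0$. If $j_0\ge1$, then $j_0\le J-1$. The choice of $J$ then bounds the increase by

$$
j_0c_{j_0}\le\frac{qJ}{\kappa}\cdot\frac{\Lambda}{J-1}\le\frac{2q\Lambda}{\kappa}=\eta .
$$

Every placed term survives with probability at least $1-2\eta$. So (3) gives $(1-2\eta)f(\tau')-g(\tau')-\eta\le1$, proving the claim.

We can now conclude. By Claims 3 and 4 and the Cauchy–Schwarz inequality, the bad outcomes contribute at most $\theta/(q\theta)=\eta$ to $\mathbb E\nu(\tau')$. Together with Claims 3 and 5, this gives $\widetilde{\mathbb E}\nu\le1+2\eta$. Since $\varepsilon\ge6\eta$ and $f,g\ge0$,

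$$
\widetilde{\mathbb E}[(1-\varepsilon)f-g]\le(1-2\eta)\,\widetilde{\mathbb E}\nu\le1. \qquad\square
$$

### 3.4. Minor-Closed Classes

The *treedepth* of a graph is the least height of a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. We need two published results.

- For every proper minor-closed class and every $j\ge1$, there is a $t$ such that the vertices of each member can be split into $j+1$ parts, any $j$ of which induce a graph of treewidth at most $t$ [11].
- For every $t$ and $\gamma>0$, there is an $h$ such that each graph of treewidth at most $t$ has a random vertex set that contains each vertex with probability at most $\gamma$ and whose removal always leaves treedepth at most $h$ [12].

Deleting a random part and then such a random set gives the following lemma.

**Lemma 3.** *For every proper minor-closed class $\mathcal C$ and every $\gamma>0$ there is an $h\ge1$ such that each $H\in\mathcal C$ has a random vertex set $X$ with $\Pr[v\in X]\le\gamma$ for all $v$, and with $H-X$ always of treedepth at most $h$.*

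For forests, it suffices to delete every $\lceil1/\gamma\rceil$th level, starting at a random offset.

*Proof of Theorem 3.* Take $h$ from Lemma 3 with $\gamma=\varepsilon/4$, and let $r=2m(h,\varepsilon/2)$. Let $(x,z)\in R_r(G,k)$. By Theorem 2, $(x,(1-\varepsilon)z)\in P_{LP}(G,k)$.

Consider a valid inequality $a^Tx+w^Tz\le\beta$ with support $H\in\mathcal C$. Replacing the negative entries of $w$ by zero preserves validity and strengthens the inequality, so we may assume $w\ge0$. Let $A$ contain $k$ vertices with the largest coefficients $a_v$. After subtracting a multiple of $x(V)=k$, we may also assume that $a\ge0$ on $A$ and $a\le0$ elsewhere.

By Lemma 3 and averaging, there is a set $X$ such that $H-X$ has treedepth at most $h$ and its edges carry at least a fraction $1-\varepsilon/2$ of $w^Tz$. Take a rooted forest witnessing this treedepth, and add all other vertices of $V$ as isolated roots. Apply Lemma 1, and then Lemma 2 with $W=V$ and $\varepsilon/2$.

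From the resulting random placement, form a set $S$ by starting with $A$ and letting each placed vertex outside $A$ replace its slot. Then $|S|=k$, and $S$ contains every placed vertex.

For $v\notin A$, property (i) gives $\Pr[v\in S]\le x_v$. For $u\in A$, property (ii) gives

$$
\Pr[u\notin S]\le\widetilde{\Pr}[\pi(u)\notin A]=1-x_u .
$$

Thus $\mathbb E\,a(S)\ge a^Tx$. By (iii), each edge $ij$ of $H-X$ lies inside $S$ with probability at least $(1-\varepsilon/2)z_{ij}$. Therefore

$$
\beta\ \ge\ \mathbb E\big[a(S)+w(E(S))\big]\ \ge\ a^Tx+(1-\varepsilon/2)^2\,w^Tz\ \ge\ a^Tx+(1-\varepsilon)\,w^Tz. \qquad\square
$$

Theorems 2 and 3 have the following immediate consequence.

**Corollary 1.** *Fix a proper minor-closed class $\mathcal C$ and $\varepsilon\in(0,1)$. For every graph $G$ and every $k$, one can compute in polynomial time an upper bound for the MESP that is at most $(1-\varepsilon)^{-1}\max\{z(E):(x,z)\in P_{\mathcal C}(G,k)\}$. The same holds when linear constraints on $x$, such as branching decisions, are imposed on both the problem and the closure.*

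## 4. Lower Bounds

Two of the families in (2) explain the form of Theorem 3. In both cases the support is only a matching.

### 4.1. Matching Inequalities

The loss $\varepsilon$ cannot be removed, and the size cannot be polynomial in $n$ and $1/\varepsilon$. We use a theorem of Braun and Pokutta [8], which extends that of Rothvoß [25]. For even $n$, the matrix with entries $|\delta(S)\cap B|-\frac12$, indexed by the odd vertex sets $S$ and the perfect matchings $B$ of $K_n$, has nonnegative rank $2^{\Omega(n)}$. Here $\delta(S)$ is the set of edges leaving $S$.

**Theorem 4.** *For even $n$ and $\varepsilon=1/(2n)$, there is an odd $k$ with the following property. Let $Q\supseteq P(K_n,k)$ be a polyhedron such that $(x,(1-\varepsilon)z)$ satisfies (2b) for all $(x,z)\in Q$. Then every linear extended formulation of $Q$ has $2^{\Omega(n)}$ inequalities.*

*Proof.* Group the rows of the matrix by $|S|$. For some odd $k$, the rows with $|S|=k$ still have nonnegative rank $2^{\Omega(n)}$. For each perfect matching $B$, inequality (2b) with $A=\emptyset$ shows that $Q$ satisfies

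$$
z(B)\le\frac{k-1}{2(1-\varepsilon)}\le\frac{k-\frac12}{2}.
$$

The slack of the outer inequality at the incidence vector of $(S,E(S))$ is $\frac12\big(|\delta(S)\cap B|-\frac12\big)$. An extended formulation with $s$ inequalities yields a nonnegative factorization of this slack matrix with $s+1$ terms [27]. The result follows. $\square$

### 4.2. Forest Inequalities

We next show that the usual hierarchies cannot replace the sorting network. Let $G$ be a path on $n=4b-1$ vertices, and let $k=2b$. Let $A$ consist of its first $2b$ vertices, and let $T$ be the perfect matching of $G[A]$. For this choice of (2c), the guarantee of Theorem 3 with factor $\alpha$ requires

$$
1+\alpha z(T)\le x(A). \tag{7}
$$

Substitute $z_{ij}=x_ix_j$ in a Sherali–Adams or sum-of-squares certificate of (7) from (1). Every inequality slack of (1) then becomes binary-valued, and so equals its square. We obtain a sum of squares on the feasible sets, with the degree increased by at most a constant factor.

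The proof below follows the approach of Kurpisz [19] and uses a standard estimate [22]. If a polynomial takes values in $[0,1]$ at $0,\dots,b$, and its derivative has absolute value at least $c$ somewhere in $[0,b]$, then its degree is at least $\sqrt{cb/(c+1)}$.

**Theorem 5.** *Let $0<\alpha\le1$. Suppose that $x(A)-1-\alpha\sum_{ij\in T}x_ix_j=\sum_l p_l(x)^2$ for all binary $x$ with $x(V)=k$, where the $p_l$ are polynomials of degree at most $d$. Then $d\ge\sqrt{\alpha b/12}$.*

*Proof.* We may assume $2d<b$. Consider the vertex sets formed by $s$ edges of $T$ and all but $u$ vertices of $V\setminus A$. Such a set has size $k$ when $u=2s-1$.

For a fixed choice of edges, take the mean and the variance of $p_l$ over the choice of the $u$ omitted vertices. Sum the squared means over $l$ and average over the choice of the $s$ edges, obtaining $M(s,u)$. Do the same with the variances, obtaining $Q(s,u)$.

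The average of a multilinear monomial of degree $j$ over sets of a given size is a polynomial of degree $j$ in that size. Hence $M$ and $Q$ are polynomials of degree at most $2d$. For integers $0\le s\le b$, we have $M(s,u)\ge0$ for all real $u$, and $Q(s,0)=0$. Since $2d<b$, it follows that $u$ divides $Q$. Write $Q(s,2s-1)=(2s-1)\phi(s)$.

Averaging the assumed representation gives

$$
(2-\alpha)s-1=M(s,2s-1)+(2s-1)\phi(s)
$$

for $s=1,\dots,b$, and therefore identically. At $s=0$, we obtain $\phi(0)=1+M(0,-1)\ge1$. For $s=1,\dots,b$, both summands on the right are nonnegative, so $0\le\phi(s)\le1-\alpha/2$.

The estimate above applies to $\phi/\phi(0)$ with $c=\alpha/2$. It gives $2d\ge\sqrt{\alpha b/3}$. $\square$

## 5. Concluding Remarks

For each fixed proper minor-closed class and fixed accuracy, one compact relaxation approximately enforces all cuts for the MESP supported on the class. This covers the five families of [7] and any generalization of them that remains supported on forests or planar graphs.

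The result is theoretical, and we have not implemented the relaxation. Our constants give $m(h,\varepsilon)=(2^h/\varepsilon)^{O(h)}$, and hence $r=2^{O(\varepsilon^{-2})}$ for forests. It would be interesting to know whether $r$ can be polynomial in $1/\varepsilon$.

Theorem 4 excludes a compact linear formulation lying between $P(G,k)$ and its forest closure for general $G$. It does not exclude an efficient algorithm, since the matching inequalities can be separated in polynomial time [7]. We leave open whether one can optimize in polynomial time over some relaxation lying between these two polytopes.

## Appendix A. Proof of Theorem 1

The girth condition gives $n\ge(k-1)^2+1\ge2k$. Set $x_i=\gamma:=k/n\le\frac12$ and $z_{ij}=(k-2)/n$. This point lies in $P_{LP}(G,k)$ and has the stated value. We check the five families.

- In (2a), the left side is at most $|A|\gamma+(k-1)\gamma$, and the right side is $|A|(1-\gamma)+(k-1)\gamma$.
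- In (2b), the left side is at most $|A|/2+(k-2)/2$.
- In (2c), we have $|T|\le n-k$, so $x(A)-z(T)\ge2(n-k)/n\ge1$.
- In (2d) and (2e), the sum on the right equals $(|E(T)|-1)\gamma\ge z(T)-\gamma$. Any element of $A$ or $B$ provides a margin of at least $1-\gamma\ge\gamma$. If $A=\emptyset$ in (2d), the inequality reads $k(k-2)/n\le k(k-1)/n$.

For the upper bound, fix a vertex $v$. Let $E_v$ contain the edges that meet $N(v)$ but not $v$. By the girth condition, $\delta(v)\cup E_v$ is a tree. We claim that

$$
z(E_v)+(k-1)\,z(\delta(v))\le(k-1)\big(x_v+x(N(v))\big) \tag{A.1}
$$

is valid. If $x_v=0$, then $z(\delta(v))=0$, and each selected neighbor of $v$ meets at most $k-1$ selected edges. If $x_v=1$, then $z(E_v)\le k-1$ by acyclicity, and $z(\delta(v))\le x(N(v))$.

Each edge belongs to $2(k-2)$ sets $E_v$ and to two sets $\delta(v)$. Summing (A.1) over all $v$ gives $(4k-6)\,z(E)\le k^2(k-1)$. $\square$

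## References

[1] M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 3:1–19, 1983.

[2] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41:153–180, 1994.

[3] A. Bazzi, S. Fiorini, S. Huang, and O. Svensson. Small extended formulation for knapsack cover inequalities from monotone circuits. arXiv:1609.03737, 2016.

[4] D. Bienstock and N. Ozbay. Tree-width and the Sherali–Adams operator. *Discrete Optimization*, 1:13–21, 2004.

[5] D. Bienstock and M. Zuckerberg. Subset algebra lift operators for 0-1 integer programming. *SIAM Journal on Optimization*, 15:63–95, 2004.

[6] A. Billionnet. Different formulations for solving the heaviest $k$-subgraph problem. *Information Systems and Operational Research*, 43:171–186, 2005.

[7] F. Bonomo, J. Marenco, D. Saban, and N. E. Stier-Moses. A polyhedral study of the maximum edge subgraph problem. *Discrete Applied Mathematics*, 160:2573–2590, 2012.

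[8] G. Braun and S. Pokutta. The matching problem has no fully-polynomial size linear programming relaxation schemes. arXiv:1403.6710, Theorems 2.8 and 3.1.

[9] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing*, 43:1831–1879, 2014.

[10] S. A. Cook, Y. Filmus, and D. T. M. Lê. The complexity of the comparator circuit value problem. *ACM Transactions on Computation Theory*, 6(4), 2014.

[11] M. DeVos, G. Ding, B. Oporowski, D. P. Sanders, B. Reed, P. Seymour, and D. Vertigan. Excluding any graph as a minor allows a low tree-width 2-coloring. *Journal of Combinatorial Theory, Series B*, 91:25–41, 2004.

[12] Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electronic Journal of Combinatorics*, 27(4), 2020.

[13] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg*, 12:251–257, 1963.

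[14] S. Fiorini, T. Huynh, and S. Weltge. Strengthening convex relaxations of 0/1-sets using Boolean formulas. arXiv:1711.01358, 2017.

[15] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.

[16] P. Hrubeš. On the nonnegative rank of distance matrices. *Information Processing Letters*, 112:457–461, 2012.

[17] E. Johnson, A. Mehrotra, and G. Nemhauser. Min-cut clustering. *Mathematical Programming*, 62:133–151, 1993.

[18] P. Kolman and M. Koutecký. Extended formulation for CSP that is compact for instances of bounded treewidth. *Electronic Journal of Combinatorics*, 22(4):P4.30, 2015.

[19] A. Kurpisz. Sum-of-squares bounds via Boolean function analysis. In *Proceedings of ICALP*, 2019.

[20] A. Magen and M. Moharrami. Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali–Adams hierarchy. In *Proceedings of APPROX*, 2009.

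[21] A. Mehrotra. Cardinality constrained Boolean quadratic polytope. *Discrete Applied Mathematics*, 79:137–154, 1997.

[22] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[23] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

[24] T. J. Rivlin and E. W. Cheney. A comparison of uniform approximations on an interval and a finite subset thereof. *SIAM Journal on Numerical Analysis*, 3:311–320, 1966. (An original source of the estimate quoted from [22].)

[25] T. Rothvoß. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

[26] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

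[27] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
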